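# Linear Independence of Multiple Solutions to Semilinear PDE and Its Application to the Local Minimax Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local minimax method of Li and Zhou looks for a new solution outside the linear span $L$ of the solutions already found. We ask whether $L$ can hide a solution that has not been found. For the Dirichlet problem for $\Delta u+|u|^{p-1}u=0$ on a bounded connected domain, we study finite families of nonzero bounded solutions that are distinct up to sign. If $p>1$ is irrational and the boundary has a smooth piece, every such family is algebraically independent, in any dimension. If $p\ge3$ is an odd integer, every such family is linearly independent on any planar domain with a corner whose opening is an irrational multiple of $\pi$, and also on generic planar $C^3$ domains. For even $p$ these planar results hold for positive solutions. In all these cases $L$ hides nothing, and each half subspace searched by the method contains at most one new solution in the class considered. Rational exponents on arbitrary domains remain open.

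**Keywords.** Multiple solutions, Local minimax, Base space, Linear independence, Corner expansion

**AMS(MOS) subject classifications.** 35J61, 35C20, 58E05

**Abbreviated title.** Independence of Multiple Solutions

## 1 Introduction

Let $\Omega\subset\mathbb R^N$ be bounded, open and connected, and let $H=H_0^1(\Omega)$. Our model problem is

$$\Delta u-\ell u+K(x)|u|^{p-1}u=0,\qquad u\in H,\tag{1.1}$$

where $p>1$, $\ell\ge0$ and $K\in L^\infty(\Omega)$. The case $\ell=0$, $K=1$ is the Lane–Emden problem. A *solution* always means a bounded real weak solution. Boundedness is automatic for subcritical $p$.

Li and Zhou [11] compute multiple solutions one after another. The known solutions $w_1,\dots,w_n$ span a *base space* $L$. The energy is maximized locally on the half subspaces

$$[L,v]=\{tv+w:\ t\ge0,\ w\in L\},\qquad v\in L^\perp,\ \|v\|=1,$$

and then minimized over $v$. A separation condition keeps the search away from $L$, both in [11] and in later versions of the method such as [13]. This ensures that the solution obtained is new. It also discards every solution that happens to be a linear combination of old ones. Are there any?

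DEFINITION 1.1. *Solutions $u_1,\dots,u_n$ are* essentially distinct *if they are nonzero and $u_i\ne\pm u_j$ for $i\neq j$. A problem has the* independence property *if every finite family of essentially distinct solutions is linearly independent.*

Nonlinearity alone does not give this property. On a disconnected domain, solutions on different components can be added. The dumbbell computations in [11, Figures 2, 3, 5] come very close to that situation. Two solutions have energies $10.90$ and $42.22$, and a third has energy $53.12$, their sum to all printed digits. Even on a connected domain, the hypotheses (h1)–(h5) of [11] allow a plane to contain a continuum of solutions (Example 5.2).

The closest earlier results that we know concern ordinary differential equations. Zhidkov [18] proved that a standard system of solutions of certain nonlinear two-point problems is a Riesz basis after normalization. Nagloo and Pillay [14] proved algebraic independence for solutions of generic Painlevé equations. Freitag, Jaoui and Moosa [5] showed that, for algebraic equations of order at least two, independence of any three nonalgebraic solutions and their derivatives implies independence of any number. In the opposite direction, Khare and Saxena [7] found superposed solutions of many nonlinear equations, with changed parameters. All these works deal with solutions determined by finitely many constants. For $N\ge2$ the Cauchy data of (1.1) are functions, and we know of no earlier theorem giving the independence property.

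We prove the property when the exponent is irrational and the boundary has a smooth piece near which $K$ is smooth and positive. In that case the solutions are even algebraically independent. We also prove it for the planar Lane–Emden problem with odd integer exponent, when the domain has an irrational corner or is generic. This includes the cubic equation on dumbbells of the kind used in [11]. The argument has three parts.

(1) Expand the solutions at a boundary point. Usually the terms created by the nonlinearity are mixed with tangential derivatives of lower order terms. An irrational exponent or angle separates a distinguished subseries from all the others.

(2) Observe that this subseries solves a simpler problem and inherits any relation among the solutions. The simpler problem is an ordinary differential equation at a smooth point, and a Goursat problem with zero data on one characteristic at a corner.

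(3) Show that different solutions of the simpler problem become singular at different places.

Corner expansions for linear equations go back to Lehman [9] and Kondrat'ev [8], and Felli and Ferrero [3] studied the leading term for semilinear equations. For (3) we use Lighthill's strained coordinates [12] and the singularity analysis of Flajolet and Odlyzko [4].

Section 2 treats irrational exponents. Section 3 proves a lemma on the formal Goursat problem, which Section 4 applies to planar domains. Section 5 returns to the minimax method, gives examples and states what is left open.

## 2 Independence for Irrational Exponents

In this section $p>1$ is irrational. We assume that $\partial\Omega$ contains a nonempty relatively open $C^\infty$ hypersurface $\Gamma$ with $\Omega$ on one side, and that $K$ is $C^\infty$ and positive near $\Gamma$. Let $\nu$ be the inner unit normal, and write nearby points as $y+t\nu(y)$ with $y\in\Gamma$.

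For $\kappa,g>0$, let $U$ solve

$$U''+\kappa|U|^{p-1}U=0,\qquad U(0)=0,\quad U'(0)=g.\tag{2.1}$$

Inverting $t=\int_0^U\big(g^2-\frac{2\kappa}{p+1}s^{p+1}\big)^{-1/2}ds$ gives, for small $t>0$,

$$U(t)=tV(t^{p+1})=gt-\frac{\kappa g^p}{(p+1)(p+2)}t^{p+2}+\cdots,\tag{2.2}$$

where $V$ is holomorphic near $0$. The function $U$ is positive and analytic up to its first positive zero $T$, and $U(T-t)=U(t)$. By scaling, $T=C(\kappa,p)\,g^{-(p-1)/(p+1)}$.

The first lemma finds $V$ inside the boundary expansion of a solution.

LEMMA 2.1. *Let $u$ solve (1.1) with $g=\partial_\nu u>0$ on $\Gamma$. For each $y\in\Gamma$, as $t\to0^+$,*

$$\frac{u(y+t\nu(y))}{t}\sim\sum_{j,k\ge0}c_{jk}(y)\,t^{j+k(p+1)}.$$

*Moreover $\sum_kc_{0k}(y)\lambda^k=V(\lambda)$, where $V$ is given by (2.2) with $\kappa=K(y)$ and $g=g(y)$.*

Proof. We work near a point of $\Gamma$. There $u=tv$, where $v(y,t)=\int_0^1u_t(y,st)\,ds$ is bounded below by a positive constant.

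Fix $0<\varepsilon<\min(1,p-1)$. We claim that every $y$-derivative of $u$ is $C^{3,\varepsilon}$ up to $\Gamma$. For $u$ itself this is standard. Suppose it holds for orders less than $m$, and let $|a|=m$. Then the $y$-derivatives of $v$ of order at most $m$ are $C^{1,\varepsilon}$, and hence so is $\partial_y^a(Kt^pv^p)$. The commutator $[\Delta,\partial_y^a]u$ is also $C^{1,\varepsilon}$. Since $\partial_y^au=0$ on $\Gamma$, Schauder theory proves the claim.

Write $\Delta=h^{-1}\partial_t\,h\,\partial_t+\Delta_t$, where $h>0$ is smooth, $h(y,0)=1$, and $\Delta_t$ differentiates only in $y$. Two integrations of (1.1) give

$$v=\frac gt\int_0^t\frac{ds}{h}-\frac1t\int_0^t\frac1h\int_0^s h\,\big[r(\Delta_r-\ell)v+Kr^pv^p\big]\,dr\,ds.\tag{2.3}$$

Suppose $v$ is a finite sum of terms $c_{jk}(y)t^{j+k(p+1)}$ with smooth coefficients, plus a remainder that is $O(t^e)$ with all its $y$-derivatives. Then $v^p$ has the same form, and (2.3) improves the remainder of $v$ to $O(t^{e+2})$. Starting from $v=g+O(t)$, we obtain the full expansion.

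Since $p$ is irrational, different pairs $(j,k)$ give different exponents. In (2.3) the linear term raises $j$, and so does every nonconstant Taylor term in $t$ of $h$, $1/h$ or $K$. Thus the sum $v_0$ of the terms with $j=0$ satisfies

$$v_0=g(y)-\frac1t\int_0^t\!\int_0^sK(y)\,r^pv_0^p\,dr\,ds.$$

This equation determines $v_0$ recursively, and $U(t)/t$ satisfies it too. ∎

THEOREM 2.1. *Let $p>1$ be irrational, and let $\Omega$ and $K$ be as above. If $u_1,\dots,u_n$ are essentially distinct solutions of (1.1), there is no nonzero polynomial $P$ with*

$$P(x,u_1(x),\dots,u_n(x))=0\qquad\forall x\in\Omega .$$

*In particular, (1.1) has the independence property.*

Proof. Put $g_i=\partial_\nu u_i$. Each of the nonzero functions $u_i$ and $u_i\pm u_j$ ($i\ne j$) solves a linear equation $\Delta\phi+W\phi=0$ with $W$ bounded. If its normal derivative vanished on an open part of $\Gamma$, its extension by zero would contradict unique continuation [1]. So after shrinking $\Gamma$, changing signs and renumbering, we may assume that $g_1>\dots>g_n>0$ on $\Gamma$.

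Suppose $P$ exists. Choose $y\in\Gamma$ such that the polynomial $(t,\xi)\mapsto P(y+t\nu(y),\xi)$ is nonzero, and let $Q(t,\xi)$ be its lowest homogeneous part. With $v_i=u_i/t$, the relation becomes

$$Q(1,v_1,\dots,v_n)+t\,Q_1(t,v_1,\dots,v_n)=0$$

for some polynomial $Q_1$. Insert the expansions of Lemma 2.1 and keep the terms with $j=0$. This gives $Q(1,V_1,\dots,V_n)=0$. Hence

$$Q(t,U_1(t),\dots,U_n(t))=0\quad\text{for small }t>0,\tag{2.4}$$

where $U_i$ solves (2.1) with $\kappa=K(y)$ and $g=g_i(y)$. The first zeros of these functions satisfy $T_1<\dots<T_n$.

We show by downward induction on $i$ that $t,U_i,\dots,U_n$ are algebraically independent. Assume this for $t,U_{i+1},\dots,U_n$. A nontrivial relation involving $U_i$ is then a nontrivial polynomial equation for $U_i$, with coefficients analytic on $(0,T_{i+1})$, where $T_{n+1}=\infty$. The equation persists on $(0,T_i)$, and its coefficients are analytic at $T_i$. By Puiseux's theorem, $U_i(T_i-t)$ has an expansion in rational powers of $t$. But $U_i(T_i-t)=U_i(t)$, and (2.2) contains the irrational power $t^{p+2}$. This completes the induction and contradicts (2.4). ∎

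## 3 A Ratio Limit Lemma for a Formal Goursat Problem

For integer exponents we must work with formal series that may diverge. Their singularities will be located by ratios of consecutive coefficients.

Let $E\subset[0,\infty)$ be an additive semigroup that contains $0$ and has finitely many elements in each bounded interval. Let $\mathcal A$ be the ring of formal series $\sum_{s\in E}c_sz^s$ with $c_s\in\mathbb C$, and put $D=z\,d/dz$. The ring $\mathcal A$ is an integral domain, and its units are the series with $c_0\neq0$. Limits in $\mathcal A$ are taken coefficientwise. Products and inverses of units are continuous. We write $[\,\cdot\,]_m$ for the $m$-th coefficient of a power series.

LEMMA 3.1. *Let $p\ge2$ be an integer and $\beta,\gamma>0$. Given $F_0\in\mathcal A$ with constant term $1$, define $F=\sum_{m\geq0}F_m\sigma^m$ by*

$$m(\beta+\gamma m+D)F_m=[F^p]_{m-1},\qquad m\ge1.\tag{3.1}$$

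*Then each $F_m$ is a unit, and $F_{m+1}/F_m$ converges to a series $\rho\in\mathcal A$. The constant term of $\rho$ is positive and depends only on $p,\beta,\gamma$. The map $F_0\mapsto\rho$ is injective.*

Proof. Put $q=2/(p-1)$, so that $pq=q+2$.

*Step 1: The constant terms.* The constant terms $b_m$ of $F_m$ satisfy $b_0=1$ and $m(\beta+\gamma m)b_m=[b^p]_{m-1}$, where $b=\sum b_m\sigma^m$. They are positive, so each $F_m$ is a unit.

Put $c=\beta+\gamma$. The series $b$ is majorized by the holomorphic solution of $B=1+\sigma B^p/c$. On the other hand, $[b^p]_{m-1}\ge[b^2]_{m-1}$ gives $b_m\ge(m+1)(6c)^{-m}$ by induction. So $b$ has a radius of convergence $R\in(0,\infty)$.

The function $v(t)=b(e^t)$ is increasing and solves

$$\gamma v''+\beta v'=e^tv^p,\qquad t<t_0=\log R.\tag{3.2}$$

If $v$ were bounded, $v'$ would be bounded too, and $v$ would continue holomorphically through $t_0$. This contradicts Pringsheim's theorem. Hence $v\to\infty$ as $t\to t_0$.

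*Step 2: The singularity at $R$.* Let $\mathcal E=\frac\gamma2v'^2-\frac{e^t}{p+1}v^{p+1}$. Then

$$\mathcal E'=-\beta v'^2-\frac{e^t}{p+1}v^{p+1},\qquad \mathcal E(-\infty)=0 .$$

Thus $\mathcal E<0$, and consequently $|\mathcal E'|\le Cv^{p+1}$. Since $v$ increases to infinity, $\mathcal E=o(v^{p+1})$ as $t\to t_0$. Therefore $X=v^{-1/q}$ satisfies $X'\to-\kappa$, where $\kappa>0$ is defined by $\gamma q(q+1)\kappa^2=R$.

It follows that $v^{p+1}$ is of exact order $(t_0-t)^{-2q-2}$. Integrating $\mathcal E'$ again gives $\mathcal E=O((t_0-t)v^{p+1})$, and hence $X'=-\kappa+O(t_0-t)$.

For small $\lambda>0$, the function $v_\lambda(\xi)=\lambda^qv(t_0-\lambda\xi)$ solves

$$\gamma v_\lambda''-\lambda\beta v_\lambda'=Re^{-\lambda\xi}v_\lambda^p .$$

Its Cauchy data at $\xi=1$ are within $O(\lambda)$ of those of $(\kappa\xi)^{-q}$, which solves this equation for $\lambda=0$. By dependence on data and parameters, $v_\lambda$ extends holomorphically to $\{\frac12<|\xi|<2,\ |\arg\xi|<\frac{3\pi}4\}$ and equals $(\kappa\xi)^{-q}(1+O(\lambda))$ there. These extensions agree on the real axis, so they patch together. With $x=1-\tau$ we obtain

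$$b(R\tau)=(\kappa x)^{-q}(1+O(|x|)),\qquad x\to0,\quad|\arg x|<2\pi/3.\tag{3.3}$$

*Step 3: The rest of the circle.* For $0<\phi<2\pi$, the function $w(t)=b(e^{t+i\phi})$ solves (3.2) with $e^t$ replaced by $e^{t+i\phi}$. Fix $t_1<t_0$. Since all $b_m$ are positive, $|w(t_1)|<v(t_1)$ and $|w'(t_1)|<v'(t_1)$.

The function $\tilde v(t)=e^{-\delta/(p-1)}v(t-\delta)$ also solves (3.2). For small $\delta>0$, the two strict inequalities hold with $\tilde v$ in place of $v$. The Volterra form of (3.2) has the nonnegative kernel $\beta^{-1}(1-e^{-\beta(t-t')/\gamma})$. Comparison therefore gives $|w|\le\tilde v$ for $t\ge t_1$, and $w$ continues up to $t_0+\delta$.

Together with Step 2, this shows that for some $\eta>0$ the function $b(R\tau)$ is holomorphic in the star-shaped domain

$$\mathcal D=\{|\tau|<1+\eta,\ \tau\ne1,\ |\arg(1-\tau)|<2\pi/3\}.$$

*Step 4: The linearized equation.* Let $\mathcal P_\mu$ be the space of holomorphic functions on $\mathcal D$ that have the form

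$$Cx^{-\mu}+O(|x|^{-\mu+1/2})\quad\text{as }x\to0,$$

uniformly in each sector $|\arg x|\le\psi<2\pi/3$. The constant $C$ may vanish. Put $\Theta=\tau\,d/d\tau$. Then $\mathcal P_\mu\mathcal P_{\mu'}\subset\mathcal P_{\mu+\mu'}$, and $\Theta\mathcal P_\mu\subset\mathcal P_{\mu+1}$ by Cauchy's estimates.

For $s>0$ set

$$\mathcal L_s=\Theta(\beta+s+\gamma\Theta)-pR\tau\,b(R\tau)^{p-1}.$$

By (3.3), near $x=0$,

$$\frac{\mathcal L_s}{\gamma\tau^2}=\partial_x^2+a(x)\partial_x-\frac{(q+1)(q+2)}{x^2}\,(1+O(|x|)),$$

with $a$ holomorphic at $0$. This is an integrable perturbation of an Euler operator with exponents $q+2$ and $-q-1$. Successive approximation along rays from $0$ gives a homogeneous solution $h_-=x^{q+2}(1+O(|x|))$. Reduction of order gives another, $h_+=x^{-q-1}(1+O(|x|))$. Their Wronskian $W$ is holomorphic and nonzero at $0$.

Let $h$ be a formal power series in $\tau$ with $\mathcal L_sh\in\mathcal P_{q+2}$. It converges, because $\tau=0$ is a regular singular point, and it continues to $\mathcal D$. Put $k=\mathcal L_sh/(\gamma\tau^2W)$ and fix a small $x_1>0$. Up to sign,

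$$h_+\int_0^xh_-k\,dx'-h_-\int_{x_1}^xh_+k\,dx'$$

is a particular solution. Both terms have the asymptotic form required in $\mathcal P_q$. We conclude that

$$\lim_{x\to0^+}x^{q+1}h\ \text{ exists, and }h\in\mathcal P_q\text{ if this limit is }0.\tag{3.4}$$

*Step 5: Construction of $\rho$.* For $\rho=\sum\rho_sz^s$ with $\rho_0=1/R$, put $G_m=\rho^{-m}F_m$ and

$$G=\sum_mG_m\tau^m=\sum_{s\in E}G^{(s)}(\tau)z^s.$$

Then $G^{(0)}=b(R\tau)\in\mathcal P_q$, and (3.1) becomes

$$\Theta\Big(\beta+D+\big(\gamma+\tfrac{D\rho}{\rho}\big)\Theta\Big)G=\tau\rho^{-1}G^p.\tag{3.5}$$

We choose the numbers $\rho_s$ successively so that $G^{(s)}\in\mathcal P_q$. Suppose this has been done below $s$. By (3.5), $\mathcal L_sG^{(s)}$ is a linear combination of terms

$$\Theta^2G^{(s')}\quad\text{and}\quad\tau G^{(s_1)}\cdots G^{(s_p)},$$

with all indices less than $s$. So it belongs to $\mathcal P_{q+2}$, whatever the value of $\rho_s$.

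The definition of $G$ gives

$$G^{(s)}=G^{(s)}\big|_{\rho_s=0}-R\rho_s\,\Theta G^{(0)},$$

and $x^{q+1}\Theta G^{(0)}\to q\kappa^{-q}\ne0$. Thus exactly one value of $\rho_s$ makes the limit in (3.4) vanish for $h=G^{(s)}$. With that value, $G^{(s)}\in\mathcal P_q$.

The transfer theorem [4] states that a function in $\mathcal P_q$ with leading constant $C$ has Taylor coefficients $Cm^{q-1}/\Gamma(q)+O(m^{q-3/2})$. Hence $m^{1-q}G_m$ converges in $\mathcal A$, and the limit is a unit by (3.3). Therefore

$$F_{m+1}/F_m=\rho\,G_{m+1}/G_m\to\rho .$$

*Step 6: Injectivity.* Suppose $F_0\ne\tilde F_0$ give the same $\rho$, and let $s>0$ be the first exponent at which they differ. Then $G$ and $\tilde G$ agree below $s$. So $h=G^{(s)}-\tilde G^{(s)}$ satisfies $\mathcal L_sh=0$ and $h(0)\ne0$.

The coefficients of $h$ obey

$$m(\beta+s+\gamma m)[h]_m=pR\,[b(R\tau)^{p-1}h]_{m-1}.$$

Thus $h/h(0)$ has nonnegative coefficients and is at least $1$ on $[0,1)$. But $h\in\mathcal P_q$, so $h$ has no $h_+$ component. It is therefore a multiple of $h_-$ and tends to $0$ as $\tau\to1$. This is a contradiction. ∎

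## 4 Independence on Planar Domains

Let $N=2$, let $p\ge2$ be an integer, and consider

$$\Delta u+u^p=0,\qquad u\in H.\tag{4.1}$$

For odd $p$ this is the Lane–Emden problem. For even $p$ its nonzero solutions are exactly the positive Lane–Emden solutions, by the maximum principle.

DEFINITION 4.1. *The domain $\Omega$ has an* irrational corner *if, near some boundary point, it is the region between two arcs that are $C^\infty$ up to that point and meet there with interior angle $\omega\in(0,2\pi)$, where $\omega/\pi\notin\mathbb Q$.*

Place the corner at $0$, write $z=re^{i\theta}$, and let the arcs be tangent to the rays $\theta=0$ and $\theta=\omega$. Put

$$\alpha=\pi/\omega,\qquad M=\{k\alpha+j:\ k,j\in\mathbb N_0\},$$

where $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Each element of $M$ determines its $k$ and $j$.

By the theorem on Dini-smooth corners [16, Theorem 3.9], there is a conformal map $\zeta=\varphi(z)$ from a neighborhood of $0$ in $\Omega$ onto an upper half disc. It takes the two arcs to the diameter and satisfies $\varphi(z)=z^\alpha(1+o(1))$ and $|\varphi'(z)|\asymp r^{\alpha-1}$.

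We first recall a classical linear fact.

LEMMA 4.1. *Let $s>0$ with $s\notin\alpha\mathbb N$. Let $v$ be real, continuous in $\bar\Omega$ and $C^2$ in $\Omega$ near $0$. If $\Delta v=O(r^{s-2})$, and $v=O(r^s)$ on the two arcs, then for some real $d_k$*

$$v=\sum_{1\le k<s/\alpha}d_k\operatorname{Im}\varphi^k+O(r^s).$$

Proof. Put $e=s/\alpha\notin\mathbb N$. In the half disc, $\Delta_\zeta v=O(|\zeta|^{e-2})$, and $v=O(|\zeta|^e)$ on the diameter.

Expand the Green function and the Poisson kernel of the half plane, with pole $\eta$, in the functions $\operatorname{Im}\zeta^k$ for $|\zeta|<|\eta|$. Subtract the terms with $k<e$ from both kernels. Let $v_0$ be the potential of the data of $v$ formed with the modified kernels. Splitting the integrals at $|\eta|=2|\zeta|$ gives $v_0=O(|\zeta|^e)$.

The difference $v-v_0$ is harmonic and vanishes on the diameter. By reflection it is a convergent series in the functions $\operatorname{Im}\zeta^k$. ∎

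LEMMA 4.2. *At an irrational corner, every solution $u$ of (4.1) has an asymptotic expansion*

$$u\sim S(z,\bar z),\qquad S(z,w)=\sum_{\mu,\nu\in M}c_{\mu\nu}z^\mu w^\nu ,$$

*with the following properties.*

(i) *Formally $4S_{zw}+S^p=0$, and $c_{\mu\nu}=0$ when $\mu+\nu\in\mathbb N_0$.*

(ii) *The part of $S(z,\bar z)$ of degree $k\alpha$ is $a_k\operatorname{Im}z^{k\alpha}$ with $a_k\in\mathbb R$. If $a_1=\dots=a_{k-1}=0$, then all parts of degree less than $k\alpha$ vanish.*

(iii) *The sequence $(a_k)$ determines $u$.*

Proof. We construct the homogeneous parts $T_s$, $s\in M\setminus\{0\}$, in increasing order. Let $s_-$ be the predecessor of $s$ in $M$, so that $s-1\le s_-<s$. Let $S_<$ be the sum of the parts already constructed. Assume that

$$u-S_<=o(r^{s_-}),\qquad \Delta T_{s'}=-(S_<^p)_{s'-2}\quad(s'<s),$$

where a subscript on $S_<^p$ denotes its homogeneous part of that degree. At the start $S_<=0$, and the assumption is just the continuity of $u$ at the corner. Fix $\varepsilon\in(0,1)$ with $M\cap(s,s+\varepsilon]=\emptyset$.

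On each arc $\theta$ is a smooth function of $r$. So $S_<$ has an expansion there in powers $r^e$ with $e\in M$. Since $u=0$ on the arcs, the powers $e\le s_-$ are absent. Thus $S_<=B_1r^s+O(r^{s+\varepsilon})$ on the first arc and $S_<=B_2r^s+O(r^{s+\varepsilon})$ on the second.

If $s\notin\alpha\mathbb N$, then $\sin s\omega\neq0$. Hence there is a unique homogeneous $T$ of degree $s$ with

$$\Delta T=-(S_<^p)_{s-2},\qquad T|_{\theta=0}=-B_1r^s,\qquad T|_{\theta=\omega}=-B_2r^s .$$

It is real, and it is a combination of monomials $z^\mu\bar z^\nu$ with $\mu,\nu\in M$. Indeed, a particular solution comes from

$$\Delta(z^{\mu+1}\bar z^{\nu+1})=4(\mu+1)(\nu+1)z^\mu\bar z^\nu,$$

and multiples of $z^s$ and $\bar z^s$ correct its boundary values.

If $s\in\alpha\mathbb N$, then $s-j\notin M$ for every integer $j\ge1$. So $(S_<^p)_{s-2}=0$ and $B_1=B_2=0$. In this case we take $T=0$.

In both cases put $v=u-S_<-T$. Since $u^p-S_<^p=O(r^{s-1})$, we have $\Delta v=O(r^{s+\varepsilon-2})$. Also $v=O(r^{s+\varepsilon})$ on the arcs. Apply Lemma 4.1 with exponent $s+\varepsilon$. As $v=o(r^{s_-})$, the coefficients $d_k$ with $k\alpha\le s_-$ vanish.

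The induction therefore continues with $T_s=T$ if $s\notin\alpha\mathbb N$, and with $T_s=d_k\operatorname{Im}z^{k\alpha}$ if $s=k\alpha$. For integer $s$ the data defining $T$ vanish, because by induction all earlier nonzero parts have degree in $\alpha+M$. This proves (i) and (ii). It also shows that $(a_k)$ determines $S$.

For (iii), let $v$ be the difference of two solutions with the same $S$. Use the coordinates $t=-\log|\zeta|$ and $\vartheta=\arg\zeta\in(0,\pi)$, and put $\Delta'=\partial_t^2+\partial_\vartheta^2$. Then $|\Delta'v|\le C|v|$, and $v$ vanishes at $\vartheta=0,\pi$. Moreover $v$ decays faster than every exponential in $t$. By elliptic estimates, so do its local $H^2$ norms.

For $\lambda\in\mathbb N+\frac12$, real $\xi$ and $k\in\mathbb N$, we have $|(i\xi-\lambda)^2-k^2|\ge\lambda/2$. A sine series in $\vartheta$ and a Fourier transform in $t$ give the usual Carleman inequality

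$$\tfrac\lambda2\|e^{\lambda t}\chi v\|_{L^2}\le\|e^{\lambda t}\Delta'(\chi v)\|_{L^2}\le C\|e^{\lambda t}\chi v\|_{L^2}+C'e^{\lambda t_1}.$$

Here $\chi(t)$ is a cutoff equal to $0$ for $t<t_1-1$ and to $1$ for $t>t_1$, with $t_1$ large and fixed. Letting $\lambda\to\infty$ gives $v=0$ for $t>t_1$. Unique continuation gives $v=0$ in $\Omega$. ∎

THEOREM 4.1. *Let $p\ge2$ be an integer, and let the bounded connected domain $\Omega\subset\mathbb R^2$ have an irrational corner. Then (4.1) has the independence property.*

Proof. Let $u$ be a nonzero solution with expansion $S$. Let

$$Y=\sum_{m\ge0}Y_m(z)w^m$$

be the sum of those terms of $S$ in which the exponent of $w$ is an integer. Because $\alpha$ is irrational, a sum of elements of $M$ is an integer only if every summand is an integer. So $S\mapsto Y$ preserves products, and Lemma 4.2(i) gives

$$4m\,Y_m'=-[Y^p]_{m-1},\qquad m\geq1.\tag{4.2}$$

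By the same lemma, no $Y_m$ has a constant term. Thus (4.2) determines $Y$ from $Y_0$.

The coefficient of $z^{k\alpha}$ in $Y_0$ is $a_k/(2i)$. By Lemma 4.2(iii), $Y_0$ determines $u$, and in particular $Y_0\ne0$. By Lemma 4.2(ii),

$$Y_0=Az^\beta F_0,$$

where $\beta\in\alpha\mathbb N$, the number $A$ is nonzero and purely imaginary, and $F_0=1+{}$ terms with positive exponents. Put $\gamma=(p-1)\beta+1$. Then (4.2) is solved by

$$Y_m=Az^\beta\Big(-\frac{A^{p-1}}4z^\gamma\Big)^mF_m,\tag{4.3}$$

where the $F_m$ are given by (3.1).

Now suppose that $\sum_{l=1}^nc_lu_l=0$ is a nontrivial relation among essentially distinct solutions. Attach the index $l$ to the objects just defined for $u_l$. Let $E$ be the semigroup generated by the nonnegative numbers $\mu-\beta_l$, with $\mu\in M$ and $1\le l\le n$. It contains $M$ and has finitely many elements in each bounded interval. All the series $F_{l,m}$ and $Y_{l,m}$ lie in the corresponding ring $\mathcal A$.

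Monomials $z^\mu\bar z^\nu$ of equal degree are linearly independent on a sector, so the expansions are unique. Hence $\sum_lc_lY_{l,m}=0$ for every $m$. Since $\mathcal A$ is an integral domain,

$$\det\Big(\frac{Y_{l,m+j}}{Y_{l,m}}\Big)_{1\le l\le n,\ 0\le j\le n-1}=0\qquad\forall m.$$

By (4.3) and Lemma 3.1, the entries belong to $\mathcal A$ and converge to $Z_l^{\,j}$ as $m\to\infty$, where

$$Z_l=-\tfrac14A_l^{p-1}z^{\gamma_l}\rho_l .$$

The limiting Vandermonde determinant vanishes, so $Z_l=Z_{l'}$ for some $l\ne l'$.

Comparing leading exponents gives $\gamma_l=\gamma_{l'}$, and hence $\beta_l=\beta_{l'}$. Then $\rho_l$ and $\rho_{l'}$ have the same constant term, so $A_l^{p-1}=A_{l'}^{p-1}$ and $\rho_l=\rho_{l'}$. The injectivity in Lemma 3.1 gives $F_{l,0}=F_{l',0}$.

Since $A_l/A_{l'}$ is real, it equals $1$, or else it equals $-1$ and $p$ is odd. Therefore $Y_{l,0}=\pm Y_{l',0}$, with the minus sign possible only when $-u_{l'}$ is a solution. It follows that $u_l=\pm u_{l'}$, a contradiction. ∎

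A corner can be created by an arbitrarily small Lipschitz perturbation. This lets us pass to domains without corners.

Let $\Omega_0$ be a connected $C^\infty$ planar domain whose closure lies in the interior of a closed disc $B$. Put

$$\mathcal U=\{\psi\in C^3(B,\mathbb R^2):\max|D\psi|<1\},\qquad\Omega_\psi=(I+\psi)(\Omega_0).$$

We use the generic nondegeneracy theorem of Saut and Temam [17] (see also [6, Chapter 6]): for a dense set of $\psi\in\mathcal U$, every solution of (4.1) on $\Omega_\psi$ is nondegenerate.

THEOREM 4.2. *Let $p\ge2$ be an integer. For all $\psi$ in a residual subset of $\mathcal U$, problem (4.1) on $\Omega_\psi$ has the independence property.*

Proof. Pulled back to $\Omega_0$, the problem reads

$$\mathcal F(\psi,u)=\operatorname{div}(\mathsf A\nabla u)+\mathsf d\,u^p=0,\qquad u\in H_0^1(\Omega_0),$$

where $\mathsf d=\det(I+D\psi)$ and $\mathsf A=\mathsf d\,(I+D\psi)^{-1}(I+D\psi)^{-T}$. The map $\mathcal F$ is real analytic from $\{\psi\in W^{1,\infty}:\|D\psi\|_\infty<1\}\times H_0^1$ to $H^{-1}$. By compact embedding, a bounded sequence of solutions with $\psi$ converging in $\mathcal U$ has a strongly convergent subsequence.

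Let $\mathcal B_m$ be the set of $\psi\in\mathcal U$ that admit a linearly dependent family of at most $m$ solutions with

$$1/m\le\|u_i\|\le m,\qquad\|u_i\pm u_j\|\ge1/m\quad(i\ne j).$$

This set is closed. It suffices to show that it has empty interior.

Suppose not. Nondegeneracy of all solutions of norm at most $m$ is an open and dense condition on $\psi$. So it holds at some interior point $\psi_0\in C^\infty$ of $\mathcal B_m$. There are then finitely many such solutions. Let $u_1,\dots,u_n$ be a maximal essentially distinct family among them.

By the implicit function theorem, these extend to essentially distinct solutions $u_i(\psi)$, analytic in $\psi$ on a ball $\mathcal O\subset W^{1,\infty}$ centered at $\psi_0$. Each $u_i(\psi)$ is the fixed point of the map

$$u\mapsto u-\mathcal F_u(\psi_0,u_i)^{-1}\mathcal F(\psi,u),\tag{4.4}$$

which is a contraction on a fixed ball about $u_i$, uniformly for $\psi\in\mathcal O$.

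For $\psi$ near $\psi_0$ in $C^3$, compactness shows that every nonzero solution of norm at most $m$ is some $\pm u_i(\psi)$. Thus the Gram determinant $\mathcal G(\psi)$ of $u_1(\psi),\dots,u_n(\psi)$ vanishes for these $\psi$. By analyticity along segments, it vanishes on $\mathcal O\cap C^3$.

Let $\chi$ be Lipschitz on $\mathbb R^2$ with small $W^{1,\infty}$ norm. Its mollifications $\chi_\varepsilon$ satisfy $\psi_0+\chi_\varepsilon\in\mathcal O\cap C^3$, and $D\chi_\varepsilon\to D\chi$ boundedly almost everywhere. By dominated convergence the corresponding maps (4.4) converge pointwise, so their fixed points converge. Hence $\mathcal G(\psi_0+\chi)=0$.

Choose coordinates in which $\Omega_{\psi_0}$ is $\{x_2>h(x_1)\}$ near $0$, with $h(0)=h'(0)=0$. Compose $I+\psi_0$ with a compactly supported Lipschitz perturbation of the identity that equals $(x_1,x_2+\delta|x_1|)$ near $0$. For small $\delta>0$ the result has the form $I+\psi_0+\chi$ with $\chi$ as above. The image domain has a corner of opening $\pi-2\arctan\delta$, which is irrational in the sense of Definition 4.1 for suitable $\delta$. Then $\mathcal G(\psi_0+\chi)=0$ contradicts Theorem 4.1. ∎

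## 5 Application to the Minimax Method and Examples

COROLLARY 5.1. *In the setting of Theorem 2.1, 4.1 or 4.2, let $L$ be spanned by essentially distinct solutions $w_1,\dots,w_n$ of the problem considered there. Then*

(i) *$\dim L=n$;*

(ii) *every nonzero solution in $L$ is one of $\pm w_1,\dots,\pm w_n$;*

(iii) *each half subspace $[L,v]$ contains at most one solution outside $L$.*

Proof. Statements (i) and (ii) restate the independence property. Two different solutions in $[L,v]\setminus L$ both have a positive $v$-component, so they are not opposite. Together with the $w_i$ they would form $n+2$ essentially distinct solutions in a space of dimension $n+1$. ∎

REMARK 5.1. By (ii), the pointwise separation condition of [11, Theorem 2.1] excludes no new solution. By (iii), the direction $v$ identifies a new solution uniquely, even if the energy has several peaks on $[L,v]$. The corollary does not say that the algorithm converges to every solution.

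EXAMPLE 5.1 (Dumbbells). Let a straight corridor of half width $d$ enter a disc of radius $r_0>d$, with its axis through the center. The two junctions have opening $\pi+\arccos(d/r_0)$. By Niven's theorem [15], this is an irrational multiple of $\pi$ whenever $d/r_0$ is rational and different from $1/2$.

Theorem 4.1 therefore applies to $\Delta u+u^3=0$ on such a dumbbell, with or without cavities. This includes $d=0.2$ and $r_0=1$, the dimensions indicated by the initial data in [11, Case 1]. However closely a multi-peak solution resembles a sum of single-peak solutions, it lies outside their span.

EXAMPLE 5.2 (The hypotheses of [11] do not suffice). Let $u$ be a positive nonradial solution of $\Delta u+u^3=0$ on a planar annulus [2], and put $\phi=\partial_\theta u\neq0$. Then $\Delta\phi+3u^2\phi=0$, and $|\phi|\le Cu$ by Hopf's lemma.

Change $s^3$ slightly in $C^1$ near $s=\pm1$ to obtain an odd function $k(s)$ such that $k(s)=3s-2$ near $s=1$ and $k'(s)>k(s)/s$ for $s>0$. Put

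$$f(x,\xi)=u(x)^3\,k\big(\xi/u(x)\big)\ \text{ in }\Omega,\qquad f(x,\xi)=\xi^3\ \text{ on }\partial\Omega .$$

This $f$ is locally Lipschitz, is $O(|\xi|^3)$, equals $\xi^3$ for large $|\xi|$, and has $f/|\xi|$ increasing. So it satisfies (h1)–(h5) of [11]. Yet $u+t\phi$ solves $\Delta w+f(x,w)=0$ for all small $|t|$. Any two of these solutions span a plane containing all the others.

EXAMPLE 5.3 (Algebraic independence can fail for rational $p$). Let $\operatorname{sl}$ be the lemniscatic sine, with first positive zero $\varpi$. The functions $w_1=\sqrt2\operatorname{sl}x$ and $w_2=2\sqrt2\operatorname{sl}2x$ solve $u''+u^3=0$ on $(0,\varpi)$ with zero boundary values. The duplication formula gives

$$w_2^2\,(4+w_1^4)^2=64\,w_1^2\,(4-w_1^4).$$

So the irrationality of $p$ cannot be dropped from Theorem 2.1.

We have not proved linear independence for every exponent and every domain. For rational $p$ and $N\ge2$, our results cover only the planar problem (4.1), on domains with an irrational corner and on generic domains. In particular, the cubic equation on a rectangle, a disc or the annulus of [11, Case 3] remains open. On those domains no irrational number is available to isolate a subseries. We expect that the Lane–Emden problem has the independence property on every bounded connected domain.
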